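# Layer-by-Layer Estimation of Deep Unnormalised Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods fit unnormalised models without computing the partition function. For neural network models, however, they leave a non-convex problem and no guarantee that the hidden layers are found. We prove that a class of deep, fully connected ReLU models can be estimated in polynomial time from independent samples alone. The depth is any constant, every layer may have width proportional to the data dimension, and the weights between layers may be dense and of either sign. We assume well-conditioned connections from the input to all hidden units, a Poincaré inequality, and that every unit visibly affects the density. The estimator recovers one layer at a time, without bias from the unknown layers above it, and without knowing the smooth function that maps activations to the log density. When that function is quadratic, one convex run of conditional noise-contrastive estimation then recovers the density in Kullback–Leibler divergence.

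## 1. Introduction

Suppose that $x_1,\dots,x_N\in\mathbb R^D$ are independent samples from a density $p_d\propto\phi$, where $\log\phi$ is computed by an unknown neural network. Our goal is to recover the network, including its hidden features, in time polynomial in its size.

Score matching (Hyvärinen, 2005), noise-contrastive estimation (Gutmann & Hyvärinen, 2012) and conditional noise-contrastive estimation (CNCE; Ceylan & Gutmann, 2018) remove the partition function from this problem. Ceylan and Gutmann used CNCE to train a fully connected four-layer image model, one layer after another, and interpreted the resulting features. Their experiment raises a question that consistency of the loss does not answer: can the layers of such a model be found correctly and efficiently from the bottom up? Each layer poses a non-convex problem, and it is fitted while the layers above it are missing from the model.

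Finite-sample guarantees for these methods mostly concern exponential families, whose features are known (Pabbaraju et al., 2023; Ryu et al., 2025; Smedira et al., 2026). Jaffe et al. (2018) recover one layer of binary hidden units, in time that is in general exponential in their number. In supervised learning, polynomial-time algorithms exist for one hidden layer (Janzamin et al., 2015; Diakonikolas et al., 2026; Zheng, 2026) and for certain deep networks with quadratic activations (Allen-Zhu & Li, 2023). For deep ReLU networks, the algorithm of Chen et al. (2021) is exponential in the network size, and there are hardness results already at depth three (Daniely et al., 2023). Layers can be peeled off when the network can be queried at chosen points (Rolnick & Kording, 2020; Carlini et al., 2020), but samples from $p_d$ do not supply a single value of $\phi$.

We here give a polynomial-time estimator for deep, fully connected, unnormalised ReLU models in which every unit also receives the input. To our knowledge, it is the first such guarantee for more than one hidden layer with unbounded fan-in.

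Section 2 defines the model and the estimator and states the theorems. Section 3 verifies the assumptions for two families of models, and Section 4 discusses limitations. The proofs are in the Supplementary Materials.

## 2. Layer-by-layer estimation

### 2.1. Model specification

The network has $K\le D$ hidden units in $L$ layers. Its pre-activations $s$ and activations $z$ are

$$s=Ax+Wz+b,\qquad z=s_+=\max(s,0),\tag{1}$$

where $W_{jk}=0$ unless unit $k$ is in a lower layer than unit $j$. The matrix $A$ connects the input to all units, as in cascade-correlation and input-convex networks (Fahlman & Lebiere, 1990; Amos et al., 2017). The unnormalised model is

$$\log\phi(x)=F(x,z(x)).\tag{2}$$

The *read-out* $F$ is an unknown $C^2$ function. It may itself contain further smooth layers.

A unit reveals itself through a corner in the marginal density of its pre-activation. For an event $E$ determined by the other pre-activations, let $m_{j,E}(r)$ be the density of the measure $\mathbb P(s_j\in dr,\,E)$. Define

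$$\omega_j(E)=m_{j,E}'(0+)-m_{j,E}'(0-),\tag{3}$$

and write $\omega_j$ when $E$ is the whole space. The derivatives exist by Supplementary Materials A.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm. Let $D\ge2$ and fix a constant $\Lambda\ge2$.

**(A1) Bounded weights.** We have $L\le\Lambda$, $\|W\|\le\Lambda$ and $\|\nabla^2F\|\le\Lambda$. The $K$ singular values of $A$ lie in $[1/\Lambda,\Lambda]$. The norms of $b$, $\nabla F(0)$ and $\mathbb Ex$ are at most $D^\Lambda$.

**(A2) Connected layers.** Each unit above the first layer has at least $C_0\log^2D$ weights of magnitude at least $D^{-\Lambda}$ from the layer directly below.

**(A3) Poincaré inequality.** For all locally Lipschitz $f$, $\operatorname{Var}f(x)\le\Lambda\,\mathbb E|\nabla f(x)|^2$.

**(A4) Visible units.** For each unit $j$, both $s_j>1/\Lambda$ and $s_j<-1/\Lambda$ have probability at least $1/\Lambda$. Moreover $|\omega_j|\ge1/\Lambda$, and $|\omega_j(E)|\ge D^{-\Lambda}$ for the events $E=\{\pm s_k>0\}$ with $k$ in a lower layer.

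If the layers are wide enough, (A2) holds after an inverse-polynomial perturbation of any weights. The Poincaré constant in (A3) is also the quantity that controls the statistical efficiency of score matching (Koehler et al., 2023).

### 2.2. Recovery of the network

**Theorem (Network recovery).** *For every $\Lambda$ there are constants $C_0,C$ and a randomised estimator with the following property. Assume (A1)–(A4) and let $0<\gamma<1$. The estimator uses at most $(D/\gamma)^C$ data points and arithmetic operations. With probability at least $1-\gamma$, it returns a network of the form (1) with the correct number of units in every layer. After relabelling within layers, its pre-activations $t_j$ satisfy*

$$|t_j(x)-\lambda_js_j(x)|\le\gamma\,(1+|x|)\quad\text{for all }x\in\mathbb R^D,\tag{4}$$

*where $1/C\le|\lambda_j|\le C$.*

The estimator is given only $\Lambda$, $\gamma$ and the data. The factors $\lambda_j$ are unavoidable, since a change of scale or sign of a unit can be absorbed in the higher layers and the read-out. The proof is in Supplementary Materials A to D.

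The estimator runs in stages. At stage $l$, the layers below $l$ are known. Let $Z$ be the centred and whitened version of the vector formed by $x$ and the values $|t_k|$ of the known units, and put $Y=(1,Z)$. Every unit $j$ of layer $l$ then has the form $s_j=w\cdot Y$.

To detect a corner in a projection $t=v\cdot Y$, we use the *contrast*

$$\mathcal C_\eta(v;\Psi,R)=\eta^{-2}\,\mathbb E\big[\Psi''(v\cdot Y/\eta)\,R\big].\tag{5}$$

Here $R$ is a scalar, vector or matrix weight, and $\Psi$ is smooth and supported in $[-2,2]$. For $R=1$, this is the rescaled small-noise limit of the CNCE gradient at $\theta=0$ for the one-dimensional model $\exp(\theta\Psi(t/\eta))$. Fix $\Psi_0\ge0$ with $\Psi_0=1$ on $[-1,1]$, and let $\Psi_1(r)=r\Psi_0(r)$.

A stage has three steps. The constants $n,C_1$ (large) and $\delta_0,c_1$ (small) depend only on $\Lambda$. Candidates of norm greater than $C_1$, and subspaces $U$ of dimension greater than $C_1$, are always discarded.

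***Search.*** Let $\kappa_m$ be the $m$th cumulant tensor of $Z$. Draw independent standard Gaussian tensors $\Xi_m$ of order $m-2$, and contract them with the cumulants to form the symmetric matrix

$$\hat M=\frac1{C_1\sqrt{\log D}}\sum_{m=3}^n\kappa_m[\Xi_m].\tag{6}$$

Let $U$ be spanned by its eigenvectors with eigenvalue at least $1/2$. List the points of a $\delta_0/2$-net of the ball of radius $C_1$ in $\mathbb R\times U$. Repeat polynomially many times.

***Refinement.*** For $\delta=\delta_0,\delta_0/2,\dots$, put $\eta=\delta^{2/3}$. For each listed $v$, compute

$$\hat B=\mathcal C_\eta(v;\Psi_0,YY^T),\qquad \hat r=\eta\,\mathcal C_\eta(v;\Psi_1,Y).\tag{7}$$

Let $U$ be spanned by the eigenvectors of $\hat B$ whose eigenvalues have magnitude below $1/(2\Lambda)$. Replace $v$ by the vectors $v-\hat h$, where $\hat h$ solves $\hat B\hat h=\hat r$ on $U^\perp$ and its $U$-component runs over a $\delta/4$-net of the $\delta$-ball.

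***Selection.*** Fix an inverse-polynomial $\eta$, and stop refining once the candidates have resolution $\delta\le\eta^2$. Keep $t=v\cdot Y$ if it passes two tests:

1. Its $L^2(p_d)$ distance from the span of $1$ and the known functions $t_k,|t_k|$ is at least $c_1$.
2. $|\mathcal C_\eta(v;\Psi_0,1_E)|\ge D^{-\Lambda}/2$ when $E$ is the whole space, and for every event $E=\{\pm t_k>0\}$ of a known unit.

Finally, retain one member of each group of almost proportional survivors.

Looking for non-Gaussian projections goes back to projection pursuit (Friedman et al., 1984). The random contraction in (6) comes from tensor decomposition (Ma et al., 2016; Schramm & Steurer, 2017), and Zheng (2026) combines such contractions with refinement for one supervised hidden layer. Our cumulants need not have low rank. Instead, a corner forces $w$ to lie near a subspace of constant dimension that is determined by a contraction of the cumulants, and the Poincaré inequality allows us to guess that contraction. The higher layers introduce no bias, because they create no further singularity in the marginal of $s_j$.

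### 2.3. Estimation of the density

Once the units are known, let $T(x)$ list the monomials of degree at most two in $x$ and the $|t_j(x)|$. We generate noise $y_i=x_i+\varepsilon\xi_i$ with standard Gaussian $\xi_i$, and minimise the CNCE loss of Ceylan & Gutmann (2018),

$$\mathcal J_N(\theta)=\frac2N\sum_{i=1}^N\log\Big[1+\exp\big(\theta\cdot(T(y_i)-T(x_i))\big)\Big],\tag{8}$$

over a ball of polynomial radius. This problem is convex. Finite noise matters here, because the pointwise second derivatives used in score matching miss the corners.

**Theorem (Density estimation).** *Assume (A1)–(A4), and let $F$ be a polynomial of degree at most two. For suitable inverse-polynomial $\varepsilon$ and $\nu$, the density $\hat p\propto\exp(\hat\theta\cdot T(x)-\nu|x|^2)$ satisfies $\mathrm{KL}(p_d\,\|\,\hat p)\le\gamma$ with probability at least $1-\gamma$. The total number of data points and operations is at most $(D/\gamma)^C$, where $C$ depends only on $\Lambda$.*

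The proof is in Supplementary Materials E. No step samples from a model or evaluates a partition function.

## 3. Models that satisfy the assumptions

In this section, $L,A,W$ and $b$ obey the bounds in (A1).

***The deep ICA model*** is

$$\log\phi(x)=-V(\bar s)-\sum_{j=1}^K|s_j|.\tag{9}$$

Here $\bar s\in\mathbb R^D$ extends $s$ by the coordinates of $x$ in an orthonormal basis of $\ker A$. The function $V$ is even and satisfies $I/\Lambda\preceq\nabla^2V\preceq\Lambda I$. Compared with the Laplacian model of independent component analysis (ICA), the linear demixing is replaced by a deep network, and the sources are coupled through an unknown $V$. All layers may have width $\lfloor D/L\rfloor$, with order $D^2$ free weights between them.

***The total-activation model*** has a Gaussian term and a sum of rectified responses, like the image model of Ceylan & Gutmann (2018):

$$\log\phi(x)=-\tfrac12|x|^2-\sum_{j=1}^Ka_jz_j.\tag{10}$$

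Its back-propagated weights are defined by $g_j=a_j+\sum_iW_{ij}1\{s_i>0\}\,g_i$.

**Theorem (Sufficient conditions).** *Model (9) always satisfies (A1), (A3) and (A4), with a new constant that depends only on $\Lambda$. So does model (10), provided that $1/\Lambda\le g_j(x)\le\Lambda$ and $1/\Lambda\le\mathbb P(s_j>0)\le1-1/\Lambda$ for all $j$ and $x$.*

For model (9), recovery therefore needs no assumption on the data beyond the model itself. For model (10), the condition on $g_j$ holds for $a_j=1$ in two cases: non-negative pooling weights with bounded column sums, and signed weights with absolute column sums at most $1/3$. The second case includes dense layers of widths $K_{l+1}=\sqrt{K_l}$ with weights $\pm1/(3\sqrt{K_l})$ of random sign. Supplementary Materials F proves the theorem and shows that suitable biases always exist.

## 4. Conclusions

We showed that the layers of a deep, fully connected unnormalised model can be recovered in polynomial time from the bottom up, while the rest of the model is unknown. For quadratic read-outs, CNCE then completes the estimate by convex optimisation.

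The result has limitations. The exponent is large and not explicit, so we make no practical claim for the estimator. The proof needs exact rectification and full-rank input connections, and hence at most $D$ rectified units. It thus does not cover the particular smooth architecture of Ceylan & Gutmann (2018), nor their gradient-based training. Networks without input connections, and depth that grows with $D$, remain open.

# Supplementary Materials

The constants $c,C>0$ may change between occurrences. They depend only on $\Lambda$, and not on $C_0$. We use four published facts.

- **(F1)** Under (A3), every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu}$ (Gromov & Milman, 1983).
- **(F2)** For symmetric $k\times k$ matrices $M_i$ and independent standard Gaussians $\xi_i$, we have $\mathbb P(\|\sum\xi_iM_i\|\ge u)\le2k\exp(-u^2/(2\|\sum M_i^2\|))$ (Tropp, 2012).
- **(F3)** For continuous, compactly supported $\psi$ and any $a,\eta>0$, some polynomial $P$ satisfies $|P(r)-\psi(r)|\le\eta e^{a|r|}$ on $\mathbb R$. This is Bernstein's weighted approximation theorem; see Lubinsky (2007).
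- **(F4)** A density $e^{-f}$ with $f(x)-|x|^2/(2\Lambda)$ convex satisfies (A3) (Brascamp & Lieb, 1976).

## A. Basic properties of the model

This section uses only (A1), (A3) and the first sentence of (A4).

Append an orthonormal basis of $\ker A$ to the rows of $A$, and pad $W$ and $b$ with zeros. We call the $D-K$ new coordinates of $s$ *linear coordinates*. Then

$$x=A^{-1}(s-Ws_+-b).\tag{11}$$

Since $(W\Delta)^L=0$ for every diagonal matrix $\Delta$, the map $x\mapsto s$ and its inverse are $C$-Lipschitz, and the Jacobian determinant is constant. Hence $s$ has density $\rho\propto e^{F(x,z)}$ and satisfies a Poincaré inequality with constant $C$.

Vary $s_j$ while holding the other coordinates $s_{-j}$ fixed. By (11), the point $(x,z)$ moves along a broken line whose only break is at $s_j=0$. Its two directions are deterministic and bounded. Thus $\|\nabla^2\log\rho\|\le C$ inside each orthant, and $\partial_j\log\rho$ can jump only at $s_j=0$.

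Let $\pi(r)$ be the conditional density of $s_j$ given $s_{-j}$. Let $\ell_\pm$ be the one-sided derivatives of $\log\pi$ at zero, and put $H=1+|\ell_+|+|\ell_-|$.

**Lemma 1 (Conditional densities).** *For every unit $j$:*

*(a) $\mathbb Ee^{c|s_j|}\le C$ and $\mathbb Ee^{cH}\le C$.*

*(b) $\sup\pi\le CH$. For a linear coordinate, $\sup\pi\le C$.*

*(c) If $E$ is determined by $s_{-j}$ and $\mathbb P(E)\ge1/\Lambda$, then $\mathbb E[1_E\pi(r)]\ge c$ for $|r|\le1$.*

*Proof.* (a) Both signs of $s_j$ have probability at least $1/\Lambda$, so (F1) gives the first bound. Choose $r_0\le C$ with $\mathbb P(1/\Lambda<s_j<r_0)\ge1/(2\Lambda)$.

On $(0,r_0+2)$, the derivative of $\log\pi$ is within $C$ of $\ell_+$. If $|\ell_+|$ exceeds a large constant, the conditional probability of $(1/\Lambda,r_0)$ is therefore below $1/(4\Lambda)$. To see this, compare with $(0,1/(2\Lambda))$ when $\ell_+<0$, and with $(r_0+1,r_0+2)$ when $\ell_+>0$. So $|\ell_+|\le C$ with probability at least $1/(4\Lambda)$. As $\ell_+$ is a $C$-Lipschitz function of $s$, (F1) applies. The same holds for $\ell_-$.

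(b) For $|r|\ge1$, or for a linear coordinate, the second-derivative bound gives $\pi(r)\le C(\pi(r-u)+\pi(r+u))$ for $0<u<1$. Integrate over $u$. For $|r|<1$, use that $\log\pi$ is $CH$-Lipschitz on $[-2,2]$.

(c) With probability at least $1-1/(2\Lambda)$, we have both $H\le C$ and $\mathbb P(|s_j|\le C\mid s_{-j})\ge1/2$. Then $\log\pi$ has a bounded Lipschitz constant on $[-C,C]$, so $\pi\ge c$ on $[-1,1]$. ∎

Dominated convergence now gives

$$\omega_j(E)=\mathbb E\big[1_E\,\pi(0)(\ell_+-\ell_-)\big].\tag{12}$$

Call $t$ *additive* if it is a constant plus a sum of continuous functions of single coordinates $s_k$, each with slope $\sigma_k^+$ for $s_k>0$ and slope $\sigma_k^-$ for $s_k<0$. For linear coordinates we require $\sigma_k^+=\sigma_k^-$. By (11), every affine function of $(x,z)$ is additive.

**Lemma 2 (Additive functions).** *If $t$ is additive with slope vector $\sigma$, then $c|\sigma|^2\le\operatorname{Var}t\le C|\sigma|^2$.*

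*Proof.* The upper bound is the Poincaré inequality. For the lower bound, fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/(2\Lambda)$ and equals one above $1/\Lambda$. Put $X_k=\sigma_k^+\chi(s_k)+\sigma_k^-\chi(-s_k)$ for units, and $X_k=\sigma_k^+$ for linear coordinates.

The function $S=-\sum_k(X_k'+X_k\partial_k\log\rho)$ is locally Lipschitz, because $X_k$ vanishes near the jump of $\partial_k\log\rho$. Integration by parts gives $\mathbb E[fS]=\mathbb E[X\cdot\nabla f]$. Hence $\mathbb ES=0$ and $\mathbb E[tS]\ge c|\sigma|^2$. Taking $f=S$ and integrating by parts once more gives

$$\mathbb ES^2=\mathbb E\Big[\sum_k(X_k')^2-X^T(\nabla^2\log\rho)X\Big]\le C|\sigma|^2 .$$

The claim follows from the Cauchy–Schwarz inequality. ∎

## B. Search and refinement

In Sections B and C, expectations are exact, and the layers below $l$ are known exactly up to the factors $\lambda_k$. Section D removes both simplifications.

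By Lemma 2, $e\cdot Z$ has a slope vector of norm at most $C$ for every unit vector $e$. So $Z$ is $C$-Lipschitz in $s$ and satisfies a Poincaré inequality with constant $C$. In particular, each moment of $e\cdot Y$ is bounded uniformly over $|e|\le1$.

Fix a unit $j$ of layer $l$, with $s_j=w\cdot Y$. As a function of $r=s_j$,

$$Y=Y_0+r\,d_\pm\qquad\text{for }\pm r\ge0.$$

Here $Y_0$ depends on $s_{-j}$, and $d_\pm$ are deterministic with $|d_\pm|\le C$. We have $w\cdot Y_0=0$ and $w\cdot d_\pm=1$. The moments of $e\cdot Y_0$ are bounded too. Put $d=d_+-d_-$, and for smooth $G$ define

$$\mathcal D_E[G]=\mathbb E\Big[1_E\,\pi(0)\big((\ell_+-\ell_-)G(Y_0)+d\cdot\nabla G(Y_0)\big)\Big].$$

We omit $E$ when it is the whole space. By (12), $\mathcal D_E[1]=\omega_j(E)$.

**Lemma 3 (Contrast).** *Let $\Psi$ be $\Psi_0$, $\Psi_1$ or $\Psi_1'$. Let $R(y)$ be a product of at most two linear forms of norm at most one, and let $E$ be determined by $s_{-j}$. If $|h|\le\eta\le c$, then*

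$$\mathcal C_\eta\big(w+h;\Psi,R(Y)1_E\big)=\mathcal D_E\big[\Psi(h\cdot y/\eta)R(y)\big]+O(\eta).$$

*Proof.* Condition on $s_{-j}$. Then $t=(w+h)\cdot Y=t_0+\mu_\pm r$, with $t_0=h\cdot Y_0$ and $\mu_\pm=1+h\cdot d_\pm$. Write $q(r)=R(Y)\pi(r)$. Two integrations by parts on each half-line give

$$\begin{aligned}\int\frac{\Psi''(t/\eta)}{\eta^2}\,q\,dr={}&\frac{\Psi'(t_0/\eta)}{\eta}\,q(0)\Big(\frac1{\mu_-}-\frac1{\mu_+}\Big)+\Psi(t_0/\eta)\Big(\frac{q'(0+)}{\mu_+^2}-\frac{q'(0-)}{\mu_-^2}\Big)\\&+\int_{r\ne0}\frac{\Psi(t/\eta)}{\mu_\pm^2}\,q''\,dr .\end{aligned}$$

We have $\mu_-^{-1}-\mu_+^{-1}=h\cdot d+O(|h|^2)$ and $\mu_\pm^{-2}=1+O(|h|)$. Also,

$$q'(0+)-q'(0-)=\pi(0)\big((\ell_+-\ell_-)R(Y_0)+d\cdot\nabla R(Y_0)\big).$$

These substitutions yield the stated main term.

The last integral runs over an interval of length $O(\eta)$ within distance $C(\eta+|t_0|)$ of zero. There, $|\pi^{(i)}(r)|\le CH(H+|r|)^i$ for $i\le2$. All errors are thus at most $\eta$ times a fixed polynomial in $H$ and the absolute values of a bounded number of linear forms in $Y_0$, each of norm at most one. Their expectation is $O(\eta)$. ∎

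The next lemma iterates the Poincaré inequality on polynomials, in the spirit of Kothari & Steinhardt (2017).

**Lemma 4 (Cumulants).** *For $m\ge1$ and every vector $e$, we have $|\kappa_{m+1}[e]|\le C^m m!\,|e|$.*

*Proof.* Define the symmetric tensor-valued Appell polynomials $Q_m$ by

$$\frac{e^{u\cdot y}}{\mathbb Ee^{u\cdot Z}}=\sum_{m\ge0}\frac{\langle u^{\otimes m},Q_m(y)\rangle}{m!}.$$

For $m\ge1$ and symmetric $T$, we have $\mathbb EQ_m(Z)=0$ and $\partial_i\langle T,Q_m\rangle=m\langle T[e_i],Q_{m-1}\rangle$. The Poincaré inequality and induction give $\mathbb E\langle T,Q_m\rangle^2\le C^m(m!)^2|T|^2$.

Differentiating $\log\mathbb Ee^{u\cdot Z}$ shows that $\kappa_{m+1}[e]=\mathbb E[(e\cdot Z)Q_m(Z)]$. Apply the Cauchy–Schwarz inequality. ∎

We treat refinement first, since it determines $\delta_0$.

**Lemma 5 (Refinement).** *There is a constant $\delta_0>0$ with the following property. If $|v-w|\le\delta\le\delta_0$, then one of the vectors that replace $v$ is within $\delta/2$ of $w$.*

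*Proof.* Put $h=v-w$ and $B=\mathcal D[yy^T]$. The event $|h\cdot Y_0|\ge\eta$ has probability at most $C\exp(-c\delta^{-1/3})$. Outside this event, $\Psi_0(h\cdot y/\eta)=1$ and $\eta\Psi_1(h\cdot y/\eta)=h\cdot y$ for $y$ near $Y_0$. Lemma 3 therefore gives

$$\|\hat B-B\|\le C\eta,\qquad|\hat r-Bh|\le C\eta^2 .$$

Hence $|\hat Bh-\hat r|\le C\delta^{4/3}$. The $U^\perp$-component of $h$ is thus found within $C\delta^{4/3}\le\delta/4$, and the net finds the other component within $\delta/4$.

It remains to check that $U$ is not discarded. Let $T$ be symmetric with $|T|=1$, and put $G(y)=y^TTy-\operatorname{tr}T$. Then $\mathbb EG(Y)=0$, and the Poincaré inequality gives $\mathbb EG(Y)^2\le C\,\mathbb E|TY|^2=C$. Since $Y_0=Y-s_jd_\pm$, the second moments of $G(Y_0)$ and $d\cdot\nabla G(Y_0)$ are also bounded. So $|\mathcal D[G]|\le C$, which means

$$|B-\omega_jI|\le C.\tag{13}$$

As $|\omega_j|\ge1/\Lambda$, at most $C$ eigenvalues of $B$ have magnitude below $3/(4\Lambda)$. Weyl's inequality gives $\dim U\le C$. ∎

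**Lemma 6 (Search).** *For suitable constants $n$ and $C_1$, one round of the search lists a vector within $\delta_0$ of $w$ with probability at least $D^{-C}$.*

*Proof.* Write $w=(w_0,w')$, so that $|w|\le C$ and $|w'|\ge c$. Let $\eta$ be a small constant and put $\psi(r)=\eta^{-1}\Psi_1''(r/\eta)$. Lemma 3 with $h=0$ gives

$$|\mathbb E[\psi(s_j)Z]|\le C\eta,\qquad\mathbb E\psi'(s_j)=\omega_j+O(\eta).$$

Apply (F3) to $\psi'$ and integrate. This gives a polynomial $P$, depending only on $\eta$ and $\Lambda$, with $|P-\psi|+|P'-\psi'|\le\eta e^{c|r|}$. By Lemma 1(a), the two estimates above also hold for $P$, with constants independent of $\eta$. Set $n=\deg P+1$.

We use the cumulant expansion

$$\mathbb E[P(s_j)Z]=\mathbb E[P'(s_j)]\,w'+\sum_{m=2}^{n-1}\frac{\mathbb EP^{(m)}(s_j)}{m!}\,\kappa_{m+1}[w'^{\otimes m}].\tag{14}$$

It follows by comparing powers of $u$ in the identity $\mathbb E[e^{us_j}Z]=\mathbb E[e^{us_j}]\sum_mu^m\kappa_{m+1}[w'^{\otimes m}]/m!$. Dividing (14) by $\mathbb EP'(s_j)$ gives

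$$|w'-Mw'|\le C\eta,\qquad M=-\sum_{m=2}^{n-1}\frac{\mathbb EP^{(m)}(s_j)}{m!\,\mathbb EP'(s_j)}\,\kappa_{m+1}[w'^{\otimes(m-1)}].\tag{15}$$

Write $C_\eta$ for constants that may also depend on $\eta$. Lemma 4 gives $|M|\le C_\eta$. Define the linear map $\mathcal K(T)=\sum_{m=3}^n\kappa_m[T_m]$ on tuples of tensors. Then $M=\mathcal K(T)$ for a tuple with $0<|T|\le C_\eta$.

Decompose the Gaussian tuple as $\Xi=\zeta T/|T|+\Xi^\perp$, where $\zeta$ is standard Gaussian and independent of $\Xi^\perp$. For a unit vector $e$, Lemma 4 gives

$$\mathbb E|\mathcal K(\Xi)e|^2=\sum_m|\kappa_m[e]|^2\le C_\eta .$$

The same bound holds for each of the two independent parts. Hence $\|\mathcal K(T/|T|)\|\le C_\eta$, and (F2) gives $\|\mathcal K(\Xi^\perp)\|\le C_\eta\sqrt{\log D}$ with probability at least $1/2$. Independently, $|\zeta-C_1|T|\sqrt{\log D}|\le1$ with inverse-polynomial probability. On both events, $\|\hat M-M\|\le\eta$ if $C_1$ is large enough.

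Then $|(I-\hat M)w'|\le C\eta$, so $w'$ is within $2C\eta$ of $U$. Moreover, $\dim U$ is at most the number of eigenvalues of $M$ above $1/4$, which is at most $16|M|^2$. Choose $\eta$ so that $2C\eta\le\delta_0/2$, and then choose $C_1$. ∎

## C. Selection

The list also contains false candidates. The following lemma shows that the tests remove them.

**Lemma 7 (Selection).** *Let $C_0$ be large enough, and let $\eta\le D^{-C}$ for a large enough $C$.*

*(a) If $s_j=w\cdot Y$ is a unit of layer $l$ and $|v-w|\le\eta^2$, then $v$ passes both tests.*

*(b) If $t=v\cdot Y$ passes both tests, then $\|t-\lambda s_j\|_{L^2}\le D^C\sqrt\eta$ for a unit $j$ of layer $l$ and some $c\le|\lambda|\le C$.*

*Proof.* (a) Subtracting a combination of $1$ and the known $s_k,|s_k|$ leaves the slope of $s_j$ equal to one. Lemma 2 therefore gives the first test for small $c_1$. By Lemma 3 and the tail bound on $h\cdot Y_0$, the contrasts in the second test equal $\omega_j(E)+O(\eta)$.

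(b) Let $\mathcal S$ be the set of known units, and let $\mathcal U$ be the set of all other coordinates. Write

$$t=\alpha\cdot Ax+\sum_{k\in\mathcal S}\beta_kz_k+\text{const}.$$

For $k\in\mathcal S$, the function $(Ax)_k$ lies in the span used in the first test. That test thus implies $|\alpha_{\mathcal U}|\ge c$. Put $u=A^{-1}\alpha_{\mathcal U}/|\alpha_{\mathcal U}|^2$, with $\alpha_{\mathcal U}$ padded by zeros. Then $|u|\le C$. Replacing $x$ by $x+ru$ leaves the known units unchanged and adds $r$ to $t$.

*Step 1: $t$ nearly vanishes on part of the zero set of a unit.* Along each line in direction $u$, the density $p_d$ is continuous and piecewise $C^2$, and $1_E$ is constant. Hence

$$\int\frac{\Psi_0''(t/\eta)}{\eta^2}\,p_d\,dr=\int\Psi_0(t/\eta)\,p_d''\,dr+\sum_{\text{breaks}}\Psi_0(t/\eta)\,[p_d'],\tag{16}$$

where $[p_d']$ is the jump of the derivative. Both $|p_d''|$ and $|[p_d']|$ are at most $D^C(1+|x|)^2p_d$. Now integrate over the lines in $E$.

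The density of $t$ is at most $\mathbb E|\partial_u\log\phi|\le D^C$. By the Cauchy–Schwarz inequality, the first term in (16) contributes at most $D^C\sqrt\eta$.

The breaks lie on the surfaces $\{s_j=0\}$ of units $j\in\mathcal U$. Let a superscript $(j)$ denote evaluation with $s_j$ set to zero and $s_{-j}$ unchanged. By the coarea formula, the surface integral of $fp_d$ over $\{s_j=0\}$ is at most $C\,\mathbb E[\pi(0)f^{(j)}]$ for $f\ge0$. Projecting along $u$ does not increase surface area. Using Cauchy–Schwarz again, we obtain

$$|\mathcal C_\eta(v;\Psi_0,1_E)|\le D^C\Big(\sqrt\eta+\max_j\mathbb P\big(|t^{(j)}|\le2\eta,\,E\big)^{1/2}\Big).$$

So for each tested event $E$ there is a unit $j\in\mathcal U$ with

$$\mathbb P\big(|t^{(j)}|\le2\eta,\,E\big)\ge D^{-C}.\tag{17}$$

*Step 2: the other coordinates have small slopes.* Let $\sigma_k^\pm$ be the slopes of $t$. Call the side $\{\pm s_k>0\}$ *flat* if $|\sigma_k^\pm|\le\sqrt\eta$. For $k\ne j$, conditioning on $s_{-k}$ and using Lemma 1(b) gives

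$$\mathbb P\big(|t^{(j)}|\le2\eta,\ \pm s_k>0\big)\le C\eta/|\sigma_k^\pm| .$$

A union bound and (17) now imply

$$\mathbb P\big(E,\ \text{and every }k\ne j\text{ is on a flat side}\big)\ge D^{-C}.\tag{18}$$

In particular, every $k\ne j$ has a flat side. For $k\in\mathcal U$, equation (11) gives

$$\sigma_k^-=\alpha_k,\qquad\sigma_k^+=\alpha_k-(W^T\alpha)_k,$$

where $(W^T\alpha)_k$ involves only layers above $k$. Induction from the top layer shows that $|\alpha_k|\le D^C\sqrt\eta$ for all $k\ne j$ in or above the layer of $j$. The same bound holds for linear coordinates. Continuing downwards with $\|W\|\le\Lambda$ gives $|\alpha_{\mathcal U}|\le C|\alpha_j|+D^C\sqrt\eta$. Hence $|\alpha_j|\ge c$.

*Step 3: $j$ is in layer $l$.* Otherwise the layer directly below $j$ is contained in $\mathcal U$. Its units satisfy

$$\sigma_k^--\sigma_k^+=W_{jk}\alpha_j+O(D^C\sqrt\eta).$$

By (A2), some number $n_0\ge C_0\log^2D$ of them have only one flat side.

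Sum $(\pm s_k)_+$ over these units, choosing the non-flat side for each. The sum is $\sqrt{n_0}$-Lipschitz in $s$, has mean at least $n_0/\Lambda^2$, and vanishes on the event in (18). By (F1), that event has probability at most $Ce^{-c\sqrt{n_0}}\le CD^{-c\sqrt{C_0}}$. This contradicts (18) when $C_0$ is large.

*Step 4: conclusion.* We now have $\alpha_{\mathcal U}=\alpha_je_j+O(D^C\sqrt\eta)$, so $j$ is the same for all tested events. Applying (18) to $E=\{\pm s_k>0\}$ shows that both sides of every known unit are flat.

All slopes of $t-\alpha_js_j$ are therefore at most $D^C\sqrt\eta$ in magnitude. By Lemma 2, the same bound holds for its standard deviation and for that of $t^{(j)}$. By (17) and Chebyshev's inequality, $|\mathbb Et^{(j)}|\le D^C\sqrt\eta$. Finally, $|t-\alpha_js_j-t^{(j)}|\le D^C\sqrt\eta\,|s_j|$. This proves the claim with $\lambda=\alpha_j$, and $|\lambda|\le C$ follows from $|v|\le C_1$. ∎

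## D. Proof of the network recovery theorem

Consider stage $l$ with target accuracy and failure probability $\tau$. Use $\eta=(\tau/D)^C$ in the selection step.

By Lemma 6, after $D^C\log(D/\tau)$ search rounds, every unit of the layer has a candidate within $\delta_0$, except with probability $\tau/2$. There are $O(\log(1/\eta))$ refinement rounds, and each multiplies the length of the list by at most a constant. The list thus stays polynomial. By Lemma 5, it then contains every unit to within $\eta^2$.

By Lemma 7, each unit has a survivor, and each survivor approximates a multiple of a unit of layer $l$. By Lemma 2, distinct pre-activations make an angle of at least $c$ in $L^2$, up to sign, so the grouping is unambiguous. The $L^2$ distance equals the distance between coefficient vectors, and $|Y(x)|\le D^C(1+|x|)$. This gives (4) with accuracy $\tau$. Since $|t_k|=2(t_k)_+-t_k$, the result is a network of the form (1).

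*Sampling error.* The stage uses the data only through polynomially many expectations. Each integrand is a polynomial of bounded degree in the features. It may be multiplied by $\eta^{-2}\Psi''(v\cdot Y/\eta)$, with $|v|\le C_1$, and by a sign indicator of a known unit. The proofs use $\hat M,\hat B,\hat r$ only through error bounds, and both selection tests have slack. They remain valid when each expectation has error at most $\tau_1=(\tau/D)^{C}$, for a larger $C$. By Chebyshev's inequality, polynomially many fresh data points per expectation suffice.

Whitening is also stable. Put $\alpha=A^{-T}e$. The slopes of $e\cdot x+\sum_k\beta_k|s_k|$ satisfy $\sigma^++\sigma^-=(2I-W^T)\alpha$ and $\sigma^-=\alpha-\beta$. Hence $|e|+|\beta|\le C|\sigma|$, and by Lemma 2 the feature covariance is at least $cI$. Estimated whitening therefore gives $\mathbb EYY^T=I+O(D^C\tau_1)$, which adds only negligible terms to (13) and (14).

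*Error in the lower layers.* Suppose that the known units satisfy (4) with accuracy $\tau_2$. The smooth factors in the integrands then change by at most $(D/\tau)^C\tau_2$ in $L^2$. Each sign indicator changes with probability at most $D^C\sqrt{\tau_2}$, because $s_k$ has a bounded density. Taking $\tau_2=(\tau/D)^{C'}$ with $C'$ large keeps every expectation within the allowed error, and changes the new units negligibly.

So layer $l$ can be recovered to accuracy $\tau$ whenever the lower layers are known to accuracy $(\tau/D)^{C'}$. Choose the accuracies backwards from $\gamma/\Lambda$ at the last of $\lfloor\Lambda\rfloor$ stages. All are inverse polynomials in $D/\gamma$. By Lemma 7(b), stages beyond $L$ accept nothing. A union bound completes the proof. ∎

## E. Proof of the density estimation theorem

First take the exact features $|\lambda_js_j|$. Then $\log\phi=\theta^*\cdot T+\text{const}$, with $|\theta^*|\le D^C$. We minimise over a ball of radius $D^C$ that contains $\theta^*$.

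By Lemma 1(c), every combination of signs of any two units has probability at least some constant $c_2>0$. Let

$$\Omega=\{x:\ |x|\le D^C,\ |s_j|\ge c/D\text{ for all units }j\},$$

with constants chosen so that $\mathbb P(\Omega^c)\le c_2/2$. Choose an inverse-polynomial $\varepsilon$ so small that two properties hold whenever $x\in\Omega$ and $|\xi|\le2\sqrt D$. First, $y=x+\varepsilon\xi$ has the same activation pattern as $x$. Second, the log-odds $G_\theta=\theta\cdot(T(x)-T(y))$ lie in $[-1,1]$ for all $\theta$ in the ball.

Let $\mathcal J$ be the population version of (8). The loss is a Lipschitz function of a linear form in $\theta$. By symmetrisation and contraction, its expected uniform sampling error is at most $D^C/\sqrt N$. Features of accuracy $\tau_2$ change it by at most $D^C\tau_2$ in expectation. For any $\tau>0$, resources polynomial in $D/(\tau\gamma)$ therefore give $\mathcal J(\hat\theta)-\mathcal J(\theta^*)\le\tau$ with the required probability.

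The noise is symmetric, so $G_{\theta^*}$ is the true log-odds of the order of the pair $\{x,y\}$. The excess loss is thus twice the expected Kullback–Leibler divergence between Bernoulli distributions with log-odds $G_{\theta^*}$ and $G_{\hat\theta}$. For log-odds in $[-1,1]$, this divergence is at least $c(G_{\hat\theta}-G_{\theta^*})^2$.

Put $f=(\hat\theta-\theta^*)\cdot T$. On the event above,

$$G_{\theta^*}-G_{\hat\theta}=\varepsilon\,\xi\cdot\nabla f(x)+\tfrac12\varepsilon^2\,\xi^T\nabla^2f(x)\,\xi .$$

The two terms are orthogonal under the truncated Gaussian distribution. Rotational invariance then gives

$$\mathbb E\big[1_\Omega(|\nabla f|^2+|\nabla^2f|^2)\big]\le D^C\tau .\tag{19}$$

By (11), the same bound holds for derivatives with respect to $s$.

Expand $f$ as a quadratic polynomial in the $(\pm s_j)_+$ and the linear coordinates, omitting the vanishing products $(s_j)_+(-s_j)_+$. Up to sign and a factor of two, each quadratic coefficient equals an entry of $\nabla_s^2f$ on an event that fixes at most two signs. That event meets $\Omega$ with probability at least $c_2/2$. So (19) bounds every quadratic coefficient by $D^C\sqrt\tau$. The gradient term in (19) then bounds the linear coefficients in the same way.

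Returning to the estimated features, we can therefore arrange, for any inverse-polynomial $\nu$, that

$$|\hat\theta\cdot T(x)-\log\phi(x)-\text{const}|\le\nu(1+|x|^2)\quad\text{for all }x.$$

Thus $\hat p\propto p_de^{q}$, with $-\nu-2\nu|x|^2\le q\le\nu$. Consequently,

$$\mathrm{KL}(p_d\,\|\,\hat p)=\log\mathbb Ee^q-\mathbb Eq\le2\nu(1+\mathbb E|x|^2),$$

which is at most $\gamma$ for $\nu=\gamma D^{-C}$.For this guarantee it suffices to minimise (8) to within $\tau$, which projected gradient descent does in polynomial time. ∎

## F. Proof of the sufficient conditions

In both models, the remaining bounds in (A1) follow directly from the bounds on the weights.

*Deep ICA model.* The distribution of $\bar s$ is symmetric and strongly log-concave. By (F4) and (11), assumption (A3) holds. The conditional log density of $s_j$ is $-|r|$ plus a function with bounded second derivative, so $\pi\le C$ as in Lemma 1(b). With symmetry, this gives the first sentence of (A4). Finally, $\ell_+-\ell_-=-2$. So (12) and Lemma 1(c) give $\omega_j(E)\le-c$ for all the required events.

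*Total-activation model.* Along almost every line in a direction $u$, the derivative of $\log\phi$ drops by $g_i|\partial_us_i|$ whenever $s_i$ changes sign. Since $g_i>0$, the function $a\cdot z(x)$ is convex, and (F4) gives (A3).

Let $j$ be in layer $l$, and take $u=A^{-1}e_j$. This direction moves $s_j$ at unit speed and fixes all other units in layers up to $l$. Condition on the layers below $l$. Integration by parts along the lines gives

$$\mathbb E(\partial_u\log\phi)^2=|u|^2+\sum_i\mathbb E\big[g_i(\partial_us_i)^2\,\delta(s_i)\big],$$

where $\delta$ is the Dirac measure. The left side bounds $m_j^2$, where $m_j$ is the supremum of the conditional density of $s_j$.

Suppose inductively that every higher unit has conditional density at most $C$ given the layers below it. The derivative $\partial_us_i$ depends only on the layers below $i$, and $\sum_i(\partial_us_i)^2\le C$. Hence $m_j^2\le C(1+m_j)$, and so $m_j\le C$. Together with the assumed activation probabilities, this gives the first sentence of (A4).

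Now apply (16) with $t=s_j$. Its first term vanishes as $\eta\to0$, and all jumps are non-positive. The jumps at $s_j=0$ contribute at most $-\Lambda^{-1}\mathbb E[1_E\pi(0)]$. Lemmas 3 and 1(c) give $\omega_j(E)\le-c$.

*Existence of biases.* Suppose that the bounds on $g_j$ hold for every activation pattern, and consider the continuous map $b\mapsto-\mathbb E_b[Ax+Wz]$. The mean of $|x|$ is bounded independently of $b$. Each layer of the image is therefore bounded in terms of the lower layers of $b$. So the map sends a product of balls of polynomial radii into itself, and Brouwer's theorem gives biases with $\mathbb Es=0$. A centred variable with bounded density and bounded variance takes each sign with probability at least $c$. ∎
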